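# The Exact Price of Decision-Agnostic Prediction Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction sets are often published once and then used by decision makers whose losses the forecaster does not know. Existing optimality theory instead builds the sets for one known loss. We determine exactly what it costs not to know the loss. For every class of losses and every outcome distribution, we construct one nested family of prediction sets from which each decision maker, acting by the minimax rule, attains at most $\kappa$ times their own Bayes risk. Here $\kappa$ is the value of an optimal design problem, and for every class no smaller factor is possible. The factor is $2$ for squared error in any dimension, at most $3$ for metric losses, $K$ for arbitrary losses on $K$ labels, and infinite for convex losses in the plane. The same sets attain the same factor for all mixtures of conditional values-at-risk. Sets of minimal size can be worse by an unbounded factor. We also give two algorithms with finite-sample coverage at every level. One of them approaches the factor $\kappa$ against finite classes of benchmark policies under exchangeability alone.

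## 1 Introduction

A forecast is useful to the extent that it leads to good decisions. If the conditional law of the outcome is known, one report serves everyone, since each user can compute their own Bayes action from it. Conformal prediction reports sets with coverage guarantees instead (Vovk et al., 2005). These sets are typically built to be small, without reference to any loss (Sadinle et al., 2019; Romano et al., 2020).

Recent work explains how to act on such a report. Kiyani et al. (2025) treat quantile objectives. Wang and Dobriban (2026) treat expected loss, and derive the action that is minimax over all distributions consistent with the coverage guarantee. Both papers then redesign the set around the user's loss, so different users need different sets. This leaves a basic question open: *when can one family of prediction sets serve a whole class of decision makers, and how much must they lose?*

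**An exact price.** Let the forecaster publish nested sets at all coverage levels, as any conformity score does. Let $\mathcal F$ contain the functions $y\mapsto\ell(a,y)$ that downstream users may face. We prove that the best possible ratio between the risk of the minimax action and the Bayes risk is

$$
\kappa(\mathcal F)=\sup_{S\subseteq\mathcal Y\text{ finite}}\ \min_{\nu\in\Delta(S)}\ \sup_{f\in\mathcal F}\ \frac{\max_{y\in S}f(y)}{\mathbb E_\nu f(Y)}. \tag{1}
$$

Here $\Delta(S)$ is the set of distributions on $S$, and $0/0=0$. The identity (Theorem 3.2) requires no boundedness, convexity or complexity condition on $\mathcal F$.

**Designing sets without knowing the loss.** The optimal sets come from a procedure that we call *design peeling*. It repeatedly subtracts an optimal design from the outcome distribution and reports the supports that remain. The matching lower bound comes from a fixed-point argument. Together they give a general equivalence (Theorem 3.1): nested sets can meet a family of risk bounds under every distribution exactly when every finitely supported distribution has a single outcome that meets them. The equivalence also handles risk-averse and quantile objectives.

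**Finite-sample algorithms.** We first conformalize design peeling around a black-box model, and bound the realized risk of all users at once. We then remove the model. From $n$ exchangeable observations, a polynomial-time algorithm attains coverage at every level, and gives each user a risk of at most $(1+\eta)^3\kappa$ times that of their best benchmark policy. The additive error is $O(\kappa\log(nN)/(\eta n))$, where $N$ is the number of benchmarks.

### 1.1 Related Work

**Sets designed for a known loss.** Besides the two papers above, recent work treats action-conditional guarantees (Zhu et al., 2026), optimized certainty equivalents (Farzaneh and Simeone, 2026), polyhedral sets (Chen et al., 2026) and online decisions (Wang, Zhou and Dobriban, 2026). In each case the loss is an input to the construction.

**Decisions from a given report.** Andrews and Chen (2025) observe that one confidence set gives valid loss certificates to users with different, unknown losses. We determine how tight such certificates can be for all users simultaneously, in the prediction setting. Our lower bound uses a choice between a risky action and a safe default, as in their adoption problem. The minimax rule for nested sets is the Choquet rule of possibility theory. Martin, Prim and Williams (2026) study it for likelihood-based confidence sets. Koning and van Meer (2025) study related rules based on e-values.

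To our knowledge, no earlier work characterizes the risk attainable by sets that are shared across losses. Appendix A credits the sources of our techniques.

## 2 Action selection from nested prediction sets

### 2.1 Setting

Let $\mathcal Y$ be a separable metric space. We identify an action $a$ with its *loss profile* $y\mapsto\ell(a,y)$. Profiles are lower semicontinuous functions $\mathcal Y\to[0,\infty)$. Write $Pf=\int f\,dP$.

The forecaster knows a class $\mathcal F$ of profiles. We always include the nonnegative constants in $\mathcal F$, as these represent safe actions with a known cost. A *decision problem* is a nonempty set $\mathcal A\subseteq\mathcal F$, and its Bayes risk is $\inf_{a\in\mathcal A}Pa$. Until Section 4 we fix a feature value $x$, and $P$ denotes the conditional law of $Y$.

A *nested family* $C=(C_\alpha)_{0<\alpha<1}$ consists of Borel sets that decrease with $\alpha$. It is *valid for $P$* if $P(C_\alpha)\ge1-\alpha$ for all $\alpha$. The user knows only the sets and these coverage statements.

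### 2.2 Minimax actions and their price

With $\sup\varnothing=0$, define

$$
L_C(f)=\int_0^1\sup_{y\in C_\alpha}f(y)\,d\alpha .
$$

The following formula is classical (Troffaes and de Cooman, 2014). All proofs are in Appendix B.

**Lemma 2.1.** If every $C_\alpha$ is nonempty, then $L_C(f)=\sup\{Qf: C\text{ is valid for }Q\}$.

A *minimax action* is therefore any $\hat a\in\arg\min_{a\in\mathcal A}L_C(a)$, and $L_C(\hat a)$ certifies its risk. A single set $S$ at level $\alpha$ corresponds to $C_u=\mathcal Y$ for $u<\alpha$ and $C_u=S$ for $u\ge\alpha$. In that case

$$
L_C(f)=(1-\alpha)\sup_Sf+\alpha\sup_{\mathcal Y}f, \tag{2}
$$

which is the robust loss of Wang and Dobriban (2026).

**Definition 2.2.** The *price* of $\mathcal F$ is the infimum of the numbers $c$ with the following property. Every $P$ has a valid nested family such that, in every decision problem $\mathcal A\subseteq\mathcal F$, every minimax action satisfies $P\hat a\le c\inf_{a\in\mathcal A}Pa$.

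If the forecaster knew $\mathcal A$ and a Bayes action $a^\star$, the sublevel sets of $a^\star$ would give $L_C(a^\star)=Pa^\star$. So the price isolates the cost of not knowing the loss.

## 3 Oracle optimality

### 3.1 Design peeling

Suppose we have chosen a *design* $\nu_S\in\Delta(S)$ for each finite nonempty $S\subseteq\mathcal Y$. By default we take a minimizer in (1). For finitely many profiles this is a linear program.

**Algorithm 1 (Design peeling).** The input is a finitely supported $P$. Set $\mu_1=P$. While $\mu_j\ne0$:

1. Let $S_j$ be the support of $\mu_j$.
2. Let $w_j$ be the largest $w$ with $w\nu_{S_j}\le\mu_j$ pointwise.
3. Set $\mu_{j+1}=\mu_j-w_j\nu_{S_j}$.

Output the score $p_P(y)=\sum_{j:\,y\in S_j}w_j$ and the sets $C_\alpha=\{y:p_P(y)>\alpha\}$.

Each step removes at least one point from the support. The next theorem shows that, with suitable designs, this construction meets every system of risk bounds that can be met for all $P$.

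**Theorem 3.1 (Sets, outcomes and designs).** Let $\mathcal G$ be any collection of pairs $(f,g)$ of profiles. The following are equivalent.

- **(a)** Every Borel probability $P$ has a valid nested family $C$ with $L_C(f)\le Pg$ for all $(f,g)\in\mathcal G$.
- **(b)** Every finitely supported probability $\nu$ has a support point $y$ with $f(y)\le\nu g$ for all $(f,g)\in\mathcal G$.
- **(c)** Every finite nonempty $S$ has a design $\nu_S\in\Delta(S)$ with $\max_Sf\le\nu_Sg$ for all $(f,g)\in\mathcal G$.

For finitely supported $P$, Algorithm 1 with the designs in (c) gives the family in (a).

Applying the theorem to the pairs $(f,cf)$ gives a second formula for $\kappa$:

$$
\kappa(\mathcal F)=\sup_{\nu\text{ finitely supported}}\ \min_{y:\,\nu(y)>0}\ \sup_{f\in\mathcal F}\frac{f(y)}{\nu f}. \tag{3}
$$

It also gives our main result.

**Theorem 3.2 (Exact price).** The price of every class $\mathcal F$ equals $\kappa=\kappa(\mathcal F)\in[1,\infty]$. More precisely:

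**(i)** If $\kappa<\infty$, every $P$ has a valid nested family $C$ such that

$$
L_C\big(\phi(f/\kappa)\big)\le P\phi(f) \tag{4}
$$

for all $f\in\mathcal F$ and all nondecreasing convex $\phi:[0,\infty)\to[0,\infty)$. In particular, in every decision problem,

$$
P\hat a\ \le\ L_C(\hat a)\ \le\ \kappa\inf_{a\in\mathcal A}Pa .
$$

**(ii)** If $0<c<\kappa$, there is a finitely supported $P$ such that, for every valid nested family, some problem with two actions has $P\hat a>c\inf_{a\in\mathcal A}Pa$.

Part (ii) concerns realized risk, so the obstruction is more than looseness of the certificate.

The family in (i) also serves users who are risk averse, or who see only a few of the sets. For $\beta\in(0,1]$, let $\mathrm{CVaR}^P_\beta(f)=\inf_{\theta\ge0}\{\theta+\beta^{-1}P(f-\theta)_+\}$.

**Corollary 3.3.** Let $C$ be the family in Theorem 3.2(i), and let $f\in\mathcal F$.

- **(a)** Let $\varrho_P(f)=\sup_{\xi\in\Xi}\int\mathrm{CVaR}^P_\beta(f)\,\xi(d\beta)$, where $\Xi$ is any set of probabilities on $(0,1]$. Then $\varrho_Q(f)\le\kappa\varrho_P(f)$ whenever $C$ is valid for $Q$. Hence minimizing the worst-case value of $\varrho$ is optimal up to the factor $\kappa$.
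- **(b)** The single set $C_\alpha$ has robust loss (2) at most $(1-\alpha)\kappa\,\mathrm{CVaR}^P_\alpha(f)+\alpha\sup f$.
- **(c)** For $\gamma>1$, the $k$ sets at levels $\gamma^{-1},\dots,\gamma^{-k}$ give worst-case expected loss at most $\gamma\kappa Pf+\gamma^{-k}\sup f$.

The functionals in (a) are those in Kusuoka's (2001) representation of law-invariant coherent risk measures. The forecaster need not know which one is used.

### 3.2 The price of common loss classes

**Proposition 3.4.** The following values hold.

| | Outcomes | Profiles | Price $\kappa$ |
|---|---|---|---|
| 1 | $K$ labels | all | $K$ |
| 2 | $\mathbb R$ | nondecreasing | $1$ |
| 3 | $\mathbb R$ | quasi-convex | $2$ |
| 4 | nonzero Hilbert space | $\lVert y-a\rVert^2$ | $2$ |
| 5 | metric space | $\mathrm{dist}(a,y)$ | at most $3$; sharp over all spaces |
| 6 | metric space with more than $k$ points | distance to the nearest of $k$ facilities | between $k+1$ and $2k+2$ |
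| 7 | $\mathbb R^d$ | $\lVert Ay-v\rVert$, over all $A$, $v$ and norms | $d+1$ |
| 8 | $\mathbb R^d$ | the squares of the profiles in row 7 | $d+1$ |
| 9 | $[0,1]^2$ | $(\langle a,y\rangle-t)_+$, with $a\ge0$, $t\ge0$ | $\infty$ |

The choice of score matters. In row 1, the adaptive score $p(y)=\sum_{z:P(z)\le P(y)}P(z)$ of Romano et al. (2020) also attains the price, because $p(y)\le KP(y)$. For smaller classes, minimizing size can fail badly.

**Example 3.5.** Take absolute loss on $[0,1]$, for which $\kappa\le2$. Let

$$P=(1-\epsilon)\,\mathrm{Unif}[0,\epsilon]+\epsilon\,\mathrm{Unif}[1-\epsilon^3,1].$$

The second component has the higher density, so for $\alpha<1-\epsilon$ every valid set of minimal length meets both intervals. The action $a$ then has $L_C(a)\ge(1-\epsilon)(\max\{a,1-a\}-\epsilon)$, while the action $1/2$ has $L_C\le1/2$. As $\epsilon\to0$, the minimax action and its risk both tend to $1/2$. The Bayes risk is at most $2\epsilon$.

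The lower bound persists, up to a factor, under randomization and under other kinds of coverage statement.

**Proposition 3.6.** For $0<c<\kappa$ there is a finitely supported $P$ with the following properties.

- **(a)** For every random nested family with $\mathbb E\,P(C_\alpha)\ge1-\alpha$ for all $\alpha$, there is a nonrandom decision problem in which the minimax action has expected risk above $c/4$ times the Bayes risk.
- **(b)** Suppose the forecaster reports any $k$ sets, nested or not, with their exact probabilities. In some decision problem, the action that is minimax over the consistent distributions has risk above $c/(k+1)$ times the Bayes risk.

Thus, in row 9, no fixed number of prediction sets gives a finite price.

### 3.3 Quantile objectives

A max–min user in the sense of Kiyani et al. (2025) minimizes $\sup_{C_\alpha}f$. The natural benchmark is the $(1-\delta)$-quantile of $f$ under $P$, written $\mathrm{VaR}_\delta(f)$. Call $(\lambda,s)\in[1,\infty)^2$ *achievable* if every $P$ has a valid nested family with

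$$
\sup_{C_\alpha}f\le\lambda\,\mathrm{VaR}_\delta(f)\qquad\text{for all } f\in\mathcal F,\ \alpha\in(0,1),\ 0<\delta<\alpha/s. \tag{5}
$$

**Theorem 3.7.**

- **(a)** Let $\mathfrak s$ be the supremum of the $m$ for which there are $y_1,\dots,y_m$ and $f_1,\dots,f_m\in\mathcal F$ with $f_i(y_i)>f_i(y_j)$ for all $j\ne i$. Then $(1,s)$ is achievable if and only if $s\ge\mathfrak s$.
- **(b)** For the class in row 7, $(\sqrt{2d+2},\,4d+4)$ is achievable. Every achievable pair has $s\ge\max\{d+1,\lfloor e^{d/(4\lambda^2)}\rfloor\}$.

So a loss factor of order $\sqrt d$ costs a linear factor in the level, with no moment assumptions. A constant loss factor costs an exponential one.

## 4 Decision-agnostic conformal prediction

We now restore the features. Let $\mathcal Y$ have $K\ge2$ labels. Decision problems are finite, with losses in $[0,1]$, and ties are broken by a fixed order. We observe $(X_i,Y_i)_{i\le n}$ and a test feature $X$ with unknown label $Y$.

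A score $p:\mathcal Y\to[0,1]$ defines the sets $\{p>\alpha\}$, and we write $L_p$ for their robust loss. For a distribution $q$ on $\mathcal Y$, let $p_q$ be the output of Algorithm 1.

### 4.1 Conformalizing a black-box model

Let $x\mapsto q_x$ be a fixed probabilistic model, and put $p(x,y)=p_{q_x}(y)$. Publish the score

$$
\hat p(y)=\max\Big\{p(X,y),\ \frac{1+\#\{i:p(X_i,Y_i)\le p(X,y)\}}{n+1}\Big\}.
$$

**Theorem 4.1.** Under exchangeability, $\Pr\{\hat p(Y)>\alpha\}\ge1-\alpha$ for all $\alpha\in(0,1)$. Suppose further that the data are i.i.d. Let $\varepsilon$ be the mean total variation distance between $q_X$ and the law of $Y$ given $X$. Then every decision problem, with Bayes risk $R^\star$, satisfies

$$
\mathbb E\,\hat a(Y)\le\kappa R^\star+(\kappa+2)\varepsilon+2/\sqrt n .
$$

### 4.2 A guarantee without a model

Consider decision problems $\mathcal A_1,\dots,\mathcal A_J$. Problem $j$ has a finite nonempty class $\mathcal H_j$ of measurable benchmark policies $x\mapsto h_x\in\mathcal A_j$. Let $N=\sum_j|\mathcal H_j|$ and $m=n+J+N$. Fix $\eta\in(0,1]$, and set

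$$
\tau=\frac{1+\log m}{\eta n},\qquad\psi(v)=(1+\eta)\Big(v+\frac1n\Big)+\tau,\qquad\hat p_q=\min\{1,\psi\circ p_q\}.
$$

Let $a_j^q$ minimize $L_{\hat p_q}$ over $\mathcal A_j$. We use $m$ tests $G_k(x,q,y)$, of three kinds:

$$
\mathbf 1\{p_q(y)\le i/n\}-(1+\eta)\frac in,\qquad a_j^q(y)-(1+\eta)\,qa_j^q,\qquad\frac{qh_x}{1+\eta}-h_x(y).
$$

Here $1\le i\le n$, $1\le j\le J$, and $h$ ranges over the benchmarks. The tests detect undercoverage, optimism about a chosen action, and pessimism about a benchmark, respectively.

**Algorithm 2.** The subroutine $\mathrm{Forecast}(\omega,x)$ takes a probability vector $\omega$ on the tests.

- Put $W(q,y)=\sum_k\omega_ke^{\eta G_k(x,q,y)}$, $I=\lceil4n^2\log K\rceil$ and $\zeta=e^{-1}\sqrt{8\log K/I}$.
- Start from the uniform $q^1$, and update $q^{r+1}(y)\propto q^r(y)e^{\zeta W(q^r,y)}$.
- Return one of $q^1,\dots,q^I$, chosen uniformly at random.

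The main procedure is as follows.

1. For $t=1,\dots,n$, set $\omega_{t,k}\propto\exp\{\eta\sum_{s<t}G_k(X_s,q_s,Y_s)\}$, and draw $q_t=\mathrm{Forecast}(\omega_t,X_t)$.
2. Draw $T$ uniformly from $\{1,\dots,n\}$, and draw $q=\mathrm{Forecast}(\omega_T,X)$.
3. Publish $\hat p=\hat p_q$.

**Theorem 4.2.** Suppose the $n+1$ observations are exchangeable. Then $\Pr\{\hat p(Y)>\alpha\}\ge1-\alpha$ for all $\alpha\in(0,1)$. For every $j$, the minimax action $\hat a_j$ satisfies

$$
\mathbb E\,\hat a_j(Y)\ \le\ (1+\eta)\,\mathbb E L_{\hat p}(\hat a_j)+\tau\ \le\ (1+\eta)^3\kappa\min_{h\in\mathcal H_j}\mathbb E\,h_X(Y)+15\kappa\tau .
$$

Probabilities and expectations are over the data and the algorithm's randomization. The first inequality shows that the certificate is nearly valid on average, although we do not have conditional coverage.

It suffices to compute designs for the finite class $\bigcup_j\mathcal A_j$. The algorithm then uses polynomially many arithmetic operations and linear programs in $n$, $K$, $N$ and $\sum_j|\mathcal A_j|$. By Proposition 3.6(a), no procedure with marginal coverage can reduce the leading factor below $\kappa/4$ in general.

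## 5 Discussion

Whether prediction sets can be shared among decision makers is decided by one number, the design value $\kappa$. For metric and squared losses it is a dimension-free constant, so a common score loses little. For general convex losses it is infinite, and some knowledge of the loss is necessary.

The price is a worst case over distributions, and it refers to the minimax rule. Some restriction on the rule is unavoidable, since an arbitrary rule could read the set as an encoding of $P$. For randomized families we determine the price only up to a factor of four. Our finite-sample results assume finitely many labels, and Theorem 4.2 also assumes finitely many users. Removing these restrictions remains open.

## A Additional Related Work

**Designs and sensitivities.** For squared linear functions, the inner problem in (1) is the G-optimal design problem of Kiefer and Wolfowitz (1960). Agarwal et al. (2024) study nonlinear designs in interactive learning. The quantity $\sup_ff(y)/\nu f$ in (3) is the sensitivity of Langberg and Schulman (2010). The geometric estimates in Proposition 3.4 are standard in these literatures. What is new is that they give the price of prediction sets.

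The number $\mathfrak s$ is a star number, and Theorem 3.7(a) is essentially the identity of Hanneke and Yang (2015) between the star number and the worst-case disagreement coefficient. The rank argument in Theorem 3.7(b) is classical; see Alon (2009).

**Peeling.** With uniform designs, Algorithm 1 is the probability-to-possibility transform of Dubois and Prade (1983). Bergemann et al. (2015) use the same kind of greedy subtraction to segment markets. Related procedures peel ellipsoids (Titterington, 1978) and coresets (Varadarajan and Xiao, 2012).

**Forecasts for many users.** Theorem 4.2 is a set-valued analogue of omniprediction (Gopalan et al., 2022). Its proof combines design peeling with established techniques: defensive forecasting (Vovk, Takemura and Shafer, 2005), outcome indistinguishability (Dwork et al., 2021), and solving each round's game by a no-regret algorithm (Noarov et al., 2023).

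## B Proofs

**Proof of Lemma 2.1.** If $C$ is valid for $Q$, the $(1-\alpha)$-quantile of $f$ under $Q$ is at most $\sup_{C_\alpha}f$. Integrating over $\alpha$ gives $Qf\le L_C(f)$.

Conversely, partition $(0,1)$ into intervals $(\alpha_{i-1},\alpha_i]$, $i\in\mathbb Z$. Choose $y_i\in C_{\alpha_i}$, and let $Q=\sum_i(\alpha_i-\alpha_{i-1})\delta_{y_i}$. Every $y_i$ with $\alpha_i\ge\alpha$ lies in $C_\alpha$, so $C$ is valid for $Q$. The supremum of $Qf$ over the choices of $y_i$ is $\sum_i(\alpha_i-\alpha_{i-1})\sup_{C_{\alpha_i}}f$. These are lower sums of a nonincreasing function, and their supremum over partitions is $L_C(f)$. ∎

**Proof of Theorem 3.1.**

*(a) implies (b).* Take $P=\nu$. Each $C_\alpha$ meets the finite support of $\nu$, and the sets are nested. So some support point $y$ lies in all of them. Then $f(y)\le L_C(f)\le\nu g$ for every pair.

*(b) implies (c).* We use the lemma of Knaster, Kuratowski and Mazurkiewicz (1929). It states that closed sets $A_y\subseteq\Delta(S)$, $y\in S$, have a common point if every $\nu\in\Delta(S)$ lies in some $A_y$ with $\nu(y)>0$. Take

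$$A_y=\{\nu\in\Delta(S):f(y)\le\nu g\text{ for all }(f,g)\in\mathcal G\}.$$

These sets are intersections of closed half-spaces, and (b) is the hypothesis of the lemma. A common point is the required design.

*(c) implies (a), for finite support.* Algorithm 1 terminates and gives

$$P=\sum_jw_j\nu_{S_j},\qquad S_1\supsetneq S_2\supsetneq\cdots,\qquad w_j>0,\qquad\sum_jw_j=1.$$

Put $u_j=w_1+\dots+w_j$ and $u_0=0$. For $u_{j-1}\le\alpha<u_j$ we have $C_\alpha=S_j$, and

$$P(S_j)\ge\mu_j(S_j)=1-u_{j-1}\ge1-\alpha.$$

So the family is valid. For every pair,

$$L_C(f)=\sum_jw_j\max_{S_j}f\le\sum_jw_j\,\nu_{S_j}g=Pg.$$

*(c) implies (a), for general $P$.* We take limits of the numbers $\sup_{C_\alpha}f$ and rebuild the sets from them. Index the pairs as $(f_\gamma,g_\gamma)$, $\gamma\in\mathcal G$, and let $D=\mathbb Q\cap(0,1)$. Work in the compact product space $[0,\infty]^{\mathcal G\times D}$, whose elements we write as $b=(b_\gamma(r))$.

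For finite $G\subseteq\mathcal G$, let $B_G$ be the set of $b$ that satisfy the following conditions.

1. For each $\gamma\in G$, the function $b_\gamma$ is nonincreasing, and $\sum_{i=1}^l(r_i-r_{i-1})b_\gamma(r_i)\le Pg_\gamma$ for all rationals $0=r_0<r_1<\dots<r_l<1$.
2. For each $r\in D$, we have $P\{f_\gamma\le b_\gamma(r)\text{ for all }\gamma\in G\}\ge1-r$.

The set $B_G$ is closed, since joint distribution functions are upper semicontinuous. It shrinks as $G$ grows.

We show that $B_G$ is nonempty. By the strong law of large numbers, there are empirical measures $P_n$ such that $P_ng_\gamma\to Pg_\gamma$ for $\gamma\in G$, and

$$P_n\{f_\gamma\le t_\gamma\ \forall\gamma\in G\}\to P\{f_\gamma\le t_\gamma\ \forall\gamma\in G\}\quad\text{for all }t\in(\mathbb Q\cup\{\infty\})^G.$$

Let $C^n$ be the peeling family of $P_n$. Along a subsequence, $\sup_{C^n_r}f_\gamma$ converges to some $b_\gamma(r)\in[0,\infty]$ for every $(\gamma,r)\in G\times D$. Set the other coordinates of $b$ to zero.

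Condition 1 holds in the limit, because at stage $n$ each sum is at most $L_{C^n}(f_\gamma)\le P_ng_\gamma$. For condition 2, take rational $t_\gamma>b_\gamma(r)$, or $t_\gamma=\infty$ if $b_\gamma(r)=\infty$. Eventually $C_r^n$ lies in $\{f_\gamma\le t_\gamma\ \forall\gamma\in G\}$. So this event has $P$-probability at least $1-r$. Letting $t_\gamma$ decrease to $b_\gamma(r)$ gives condition 2.

By compactness, some $b$ lies in every $B_G$. Define

$$E_r=\bigcap_{\gamma\in\mathcal G}\{f_\gamma\le b_\gamma(r)\},\qquad C_\alpha=\bigcap_{r\in D,\ r\le\alpha}E_r.$$

The sets that define $E_r$ are closed, by lower semicontinuity. Since $\mathcal Y$ is second countable, countably many of them have the same intersection. Condition 2 therefore gives $P(E_r)\ge1-r$. The $E_r$ decrease in $r$, so $P(C_\alpha)\ge1-\alpha$.

Finally, $\sup_{C_r}f_\gamma\le b_\gamma(r)$ for $r\in D$. The integral $L_C(f_\gamma)$ is the supremum of its lower sums at rational points, so condition 1 gives $L_C(f_\gamma)\le Pg_\gamma$. ∎

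**Proof of Theorem 3.2.** For each $c$, the designs with $\max_Sf\le c\,\nu f$ for all $f\in\mathcal F$ form a compact set. Hence the minimum in (1) is attained. Also, $\kappa\le c$ is equivalent to condition (c) for the pairs $(f,cf)$, which proves (3).

(i) The function $\phi$ is continuous and nondecreasing, so $\phi(f/\kappa)$ and $\phi(f)$ are profiles. For an optimal design, Jensen's inequality gives

$$\max_S\phi(f/\kappa)\le\phi(\nu_Sf)\le\nu_S\,\phi(f).$$

Theorem 3.1, applied to all these pairs at once, gives (4). Taking $\phi(t)=t$ gives $L_C(f)\le\kappa Pf$. By Lemma 2.1, for any $a\in\mathcal A$,

$$P\hat a\le L_C(\hat a)\le L_C(a)\le\kappa Pa.$$

(ii) By (3), there is a finitely supported $P$ such that every support point $y$ has a profile $f_y\in\mathcal F$ with

$$f_y(y)>c\,Pf_y. \tag{6}$$

Given a valid family, choose a support point $y$ that lies in every $C_\alpha$. Choose a constant $t$ with $cPf_y<t<f_y(y)$, and let $\mathcal A=\{f_y,t\}$. Then $L_C(f_y)\ge f_y(y)>t=L_C(t)$. So the unique minimax action is $t$, and its risk exceeds $cPf_y\ge c\inf_{a\in\mathcal A}Pa$. ∎

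**Proof of Corollary 3.3.** Taking $\phi(t)=(t-\theta)_+$ in (4) gives

$$L_C\big((f-\kappa\theta)_+\big)\le\kappa P(f-\theta)_+. \tag{7}$$

(a) By Lemma 2.1, the left side of (7) is at least $Q(f-\kappa\theta)_+$. Divide by $\beta$, add $\kappa\theta$ and minimize over $\theta$. This gives $\mathrm{CVaR}^Q_\beta(f)\le\kappa\,\mathrm{CVaR}^P_\beta(f)$. Now integrate over $\beta$ and take the supremum over $\xi$. The last claim follows because $C$ is valid for $P$ itself.

(b) By nesting, the left side of (7) is at least $\alpha(\sup_{C_\alpha}f-\kappa\theta)$. So $\sup_{C_\alpha}f\le\kappa\,\mathrm{CVaR}^P_\alpha(f)$. Substitute this into (2).

(c) The $k$ statements amount to validity of the family $C'$ that equals $\mathcal Y$ for $\alpha<\gamma^{-k}$ and equals $C_{\gamma^{-j}}$ for $\gamma^{-j}\le\alpha<\gamma^{1-j}$. For $\alpha\ge\gamma^{-k}$ we have $C'_\alpha\subseteq C_{\alpha/\gamma}$. Hence $L_{C'}(f)\le\gamma^{-k}\sup f+\gamma L_C(f)$. ∎

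**Proof of Proposition 3.4.**

*Lower bounds.* Suppose there are $m$ points and $m$ profiles with $f_i(y_i)>0=f_i(y_j)$ for $j\ne i$. Then the uniform distribution in (3) gives $\kappa\ge m$. This covers every row except row 5:

- In row 1 use indicators, and in row 2 a positive constant.
- In rows 3 and 4 use two points and the squared distance to each.
- In row 6 use $k+1$ points, with facilities at all but one.
- In rows 7 and 8 use the vertices of a simplex and their barycentric coordinates.
- In row 9 take any number of points on the unit quarter circle, with $a=y_i$ and $t=\max_{j\ne i}\langle y_i,y_j\rangle<1$.

For row 5, take the graph on $y_1,\dots,y_m,a_1,\dots,a_m$, $m\ge3$, that joins $a_i$ to $y_j$ when $i\ne j$. In its path metric, $\mathrm{dist}(a_i,y_i)=3$. The uniform distribution on the $y_i$ gives $\kappa\ge3m/(m+2)$, which tends to $3$.

*Upper bounds.* In row 1 use the uniform design. In row 2 use the point mass at $\max S$. In row 3 put mass $1/2$ on each of $\min S$ and $\max S$.

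In row 4, let $\nu$ have mean $\bar y$ and total variance $\sigma^2$. Some support point has $\|y-\bar y\|^2\le\sigma^2$. Then

$$\|y-a\|^2\le2\sigma^2+2\|\bar y-a\|^2=2\,\mathbb E_\nu\|Y-a\|^2,$$

and (3) applies.

In row 5, use the uniform design on a pair $z,z'$ that realizes the diameter of $S$. For $f=\mathrm{dist}(a,\cdot)$ and $y\in S$,

$$f(y)\le\tfrac12\big(f(z)+f(z')\big)+\mathrm{dist}(z,z')\le\tfrac32\big(f(z)+f(z')\big).$$

In row 6, the uniform design suffices if $|S|\le k+1$. Otherwise choose $z_1,\dots,z_{k+1}\in S$, each as far as possible from its predecessors (Gonzalez, 1985). Let $r$ be the distance from $z_{k+1}$ to the others. The $z_i$ are at least $r$ apart, and every point of $S$ is within $r$ of one of them. Two of them share a nearest facility, so $r\le\sum_if(z_i)$. Since $f$ is 1-Lipschitz, $\max_Sf\le2\sum_if(z_i)$. Use the uniform design on the $z_i$.

In row 7, choose a simplex with vertices $z_i\in S$ that has maximal volume in the affine hull of $S$. It has at most $d+1$ vertices. By maximality, every $y\in S$ has barycentric coordinates in $[-1,1]$. So $\|Ay-v\|\le\sum_i\|Az_i-v\|$, and we use the uniform design on the vertices.

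In row 8, put $\tilde y=(1,y)$ and $\Sigma=\mathbb E_\nu\tilde Y\tilde Y^\top$. Since $\mathbb E_\nu\tilde Y^\top\Sigma^+\tilde Y\le d+1$, some support point has $\tilde y^\top\Sigma^+\tilde y\le d+1$. This $\tilde y$ lies in the range of $\Sigma$. Cauchy–Schwarz then gives $h(y)^2\le(d+1)\,\nu(h^2)$ for every affine $h$. By norm duality, there is an affine $h$ with $|h(z)|\le\|Az-v\|$ for all $z$ and equality at $y$. Now apply (3). ∎

**Proof of Proposition 3.6.** Take $P$ and the profiles $f_y$ from (6).

(a) Some support point has $\Pr\{y\in C_{1/2}\}\ge1/2$. On this event, $L_C(f_y)\ge f_y(y)/2$. Choose $t$ with $cPf_y/2<t<f_y(y)/2$. In the problem $\{f_y,t\}$, the constant is selected with probability at least $1/2$. So the expected risk is at least $t/2>cPf_y/4$.

(b) Apply Carathéodory's theorem to the vectors of set indicators in $\mathbb R^k$. It gives a consistent distribution $Q$ on at most $k+1$ support points of $P$. One of these has $Q(y)\ge1/(k+1)$, so the worst-case expectation of $f_y$ is at least $f_y(y)/(k+1)$. Pair $f_y$ with a constant strictly between $cPf_y/(k+1)$ and $f_y(y)/(k+1)$. The constant is selected, which proves the claim. ∎

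**Proof of Theorem 3.7.** Consider the pairs

$$\big(\mathbf 1\{f>\lambda\theta\},\ s\,\mathbf 1\{f>\theta\}\big),\qquad f\in\mathcal F,\ \theta\ge0.$$

For such a pair, the inequality in Theorem 3.1(a) says that $\sup_{C_\alpha}f\le\lambda\theta$ whenever $\alpha>sP(f>\theta)$. Also, $\mathrm{VaR}_\delta(f)\le\theta$ if and only if $P(f>\theta)\le\delta$. So these inequalities together are equivalent to (5), and we may check achievability through condition (b) or (c).

*Lower bounds.* Suppose $m\ge2$ points and profiles satisfy $f_i(y_i)>\lambda\theta_i$, where $\theta_i=\max_{j\ne i}f_i(y_j)$. Condition (b) for the uniform distribution forces $s\ge m$. This proves necessity in part (a). The vertices of a simplex give $s\ge d+1$ in part (b).

Next take $m=\lfloor e^{d/(4\lambda^2)}\rfloor$ independent uniform vectors in $\{\pm1\}^d$. By Hoeffding's inequality, the probability that some pair has $|\langle y_i,y_j\rangle|\ge d/\lambda$ is at most $m(m-1)e^{-d/(2\lambda^2)}<1$. For a configuration with no such pair, the profiles $f_i=|\langle y_i,\cdot\rangle|$ give $s\ge m$.

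*Sufficiency in (a).* Let $S'\subseteq S$ be a minimal nonempty set with $\max_{S'}f=\max_Sf$ for all $f\in\mathcal F$. By minimality, each point of $S'$ is the unique maximizer over $S'$ of some profile. So $|S'|\le\mathfrak s$, and the uniform design on $S'$ satisfies condition (c).

*Achievability in (b).* Put $d'=d+1$, $\lambda^2=2d'$ and $s=4d'$. Suppose condition (b) fails at $\nu$. Then each support point $y$ has $f$ and $\theta$ with $f(y)>\lambda\theta$ and $\nu(f>\theta)<1/s$. By norm duality, there is an affine $h_y$ with $h_y(y)=1$ and $|h_y|\le f/f(y)$. The set $N_y=\{z:|h_y(z)|\ge1/\lambda\}$ contains $y$ and lies in $\{f>\theta\}$. So $\nu(N_y)<1/s$.

Say that $y$ and $z$ conflict if $z\in N_y$ or $y\in N_z$. For any nonempty subset $U$ of the support, the conflicting pairs in $U\times U$ have $\nu\otimes\nu$-mass less than $2\nu(U)/s$. So some $y\in U$ conflicts with a subset of $U$ of mass less than $2/s$. Starting from the whole support, select such a point, delete all points that conflict with it, and repeat.

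This produces $m>s/2=2d'$ points, no two of which conflict. The matrix $H=(h_{y_i}(y_j))$ has rank at most $d'$, unit diagonal, and off-diagonal entries of modulus below $1/\lambda$. Therefore

$$m^2=(\operatorname{tr}H)^2\le d'\|H\|_F^2\le d'm+m^2/2.$$

This gives $m\le2d'$, a contradiction. ∎

**A comparison of scores.** For $0\le f\le1$, Fubini's theorem gives

$$L_p(f)=\int_0^1\max_{y:\,f(y)>\theta}p(y)\,d\theta,$$

with $\max\varnothing=0$. Consequently, for $u,v\ge0$,

$$p'\le up+v\quad\Longrightarrow\quad L_{p'}(f)\le uL_p(f)+v. \tag{8}$$

By the finite case of Theorem 3.1, the peeling score satisfies

$$q\{p_q\le u\}\le u\quad(0\le u\le1),\qquad qf\le L_{p_q}(f)\le\kappa\,qf\quad(f\in\mathcal F). \tag{9}$$

**Proof of Theorem 4.1.** The score $\hat p$ is at least the split conformal p-value, which gives coverage.

Let $F$ be the distribution function of $p(X,Y)$, and let $F_n$ be its empirical version. By (9), $F(u)\le u+\varepsilon$. Hence

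$$p(X,\cdot)\le\hat p\le p(X,\cdot)+\Delta,\qquad\Delta=\varepsilon+\|F_n-F\|_\infty+\frac1{n+1}.$$

The inequality $\Pr\{\|F_n-F\|_\infty>t\}\le2e^{-2nt^2}$ (Massart, 1990) gives

$$\mathbb E\Delta\le\varepsilon+\sqrt{\frac\pi{2n}}+\frac1{n+1}\le\varepsilon+\frac2{\sqrt n}.$$

Condition on the calibration data and on $X=x$. Let $P_x$ be the conditional law of $Y$, let $e_x$ be its total variation distance from $q_x$, and let $a^\star$ be a Bayes action. By (8), (9) and the definition of $\hat a$,

$$
\begin{aligned}
P_x\hat a&\le q_x\hat a+e_x\le L_{\hat p}(\hat a)+e_x\le L_{\hat p}(a^\star)+e_x\\
&\le\kappa\,q_xa^\star+\Delta+e_x\le\kappa P_xa^\star+(\kappa+1)e_x+\Delta .
\end{aligned}
$$

Taking expectations completes the proof. ∎

**Proof of Theorem 4.2.**

*Step 1: each forecast passes the tests under its own law.* For $g:\mathcal Y\to[0,1]$, convexity of the exponential gives

$$
q\,e^{\eta g}\le e^{(e^\eta-1)qg}\le e^{\eta(1+\eta)qg},\qquad q\,e^{-\eta g}\le e^{-(1-e^{-\eta})qg}\le e^{-\eta\,qg/(1+\eta)}.
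$$

Together with (9), this shows that $\sum_yq(y)e^{\eta G_k(x,q,y)}\le1$ for every $k$, $x$ and $q$. Hence $\sum_yq(y)W(q,y)\le1$. Since $G_k\le1$, we also have $0\le W\le e$.

*Step 2: the subroutine nearly passes them for every label.* The exponential weights bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2), for gains in $[0,e]$ and step size $\zeta$, states that for every $y$,

$$
\sum_{r=1}^IW(q^r,y)\le\sum_{r=1}^I\sum_zq^r(z)W(q^r,z)+e\sqrt{\frac{I\log K}2}.
$$

Divide by $I$, and use Step 1 and $e<\sqrt8$. The random output $q$ of the subroutine then satisfies $\mathbb E\,W(q,y)\le1+1/n$ for every $y$.

*Step 3: the tests have small means at the test point.* Let

$$\Phi_t=\sum_k\exp\Big\{\eta\sum_{s\le t}G_k(X_s,q_s,Y_s)\Big\}.$$

Then $\Phi_0=m$ and $\Phi_t=\Phi_{t-1}W(q_t,Y_t)$, where $W$ is formed from $(\omega_t,X_t)$. Condition on all the data and on the earlier draws, and apply Step 2. This gives $\mathbb E\Phi_n\le m(1+1/n)^n\le em$. By Jensen's inequality, for every $k$,

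$$\frac1n\sum_{t=1}^n\mathbb E\,G_k(X_t,q_t,Y_t)\le\tau.$$

The weights $\omega_t$ depend only on the first $t-1$ observations and on independent randomization. By exchangeability, $(\omega_t,X_t,Y_t)$ and $(\omega_t,X,Y)$ have the same law. So the final forecast $q$ satisfies

$$\mathbb E\,G_k(X,q,Y)\le\tau\quad\text{for every }k. \tag{10}$$

*Step 4: coverage.* For $v\in[0,1]$, choose $i\in\{1,\dots,n\}$ with $v\le i/n\le v+1/n$. The first kind of test in (10) gives $\Pr\{p_q(Y)\le v\}\le\psi(v)$. For $\alpha<1$, the event $\hat p(Y)\le\alpha$ is the event $p_q(Y)\le\psi^{-1}(\alpha)$. It is empty if $\psi^{-1}(\alpha)<0$, and otherwise has probability at most $\alpha$.

*Step 5: risk.* We have $\hat a_j=a_j^q$ and $\hat p\ge p_q$. So (8) and (9) give $q\hat a_j\le L_{\hat p}(\hat a_j)$. The second kind of test in (10) now gives the first inequality of the theorem.

For $h\in\mathcal H_j$, use the minimality of $\hat a_j$, then (8) and (9), and finally $(1+\eta)/n\le2\tau$:

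$$L_{\hat p}(\hat a_j)\le L_{\hat p}(h_X)\le(1+\eta)\kappa\,qh_X+3\tau.$$

The third kind of test gives $\mathbb E\,qh_X\le(1+\eta)(\mathbb E\,h_X(Y)+\tau)$. Since $\eta\le1\le\kappa$,

$$\mathbb EL_{\hat p}(\hat a_j)\le(1+\eta)^2\kappa\,\mathbb E\,h_X(Y)+7\kappa\tau.$$

Multiplying by $1+\eta$ and adding $\tau$ gives the second inequality. ∎
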